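\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bd}[1]{\langle #1\rangle}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Global Stabilization of the 2D Forced Viscous Burgers' Equation Around a Small Steady State: A Short Finite Element Analysis and a Corrected $L^2$ Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kundu and Pani stabilized the 2D forced viscous Burgers' equation around a small nonconstant steady state by a cubic Neumann feedback, and stated exponentially decaying error estimates for piecewise linear finite elements. We give a short analysis under their smallness and regularity assumptions, based on one monotonicity inequality and using no inverse estimates. It yields stabilization, the $O(h)$ error in $H^1$ and the $O(h^{3/2})$ error in the control, for a larger range of decay rates. The $L^2$ error is $O(h^2+\delta_h)$, where $\delta_h=O(h^{3/2})$ is the $H^{-3/2}$ norm of the error in the feedback gain. This is their $O(h^2)$ bound if, for instance, the steady state has no zero on the boundary or the scheme uses the exact steady state. The term $\delta_h$ cannot be dropped: we construct data satisfying their assumptions for which the $O(h^2)$ bound is false.
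\end{abstract}

\section{Introduction}
We study the forced viscous Burgers' equation with a Neumann control $v_2$:
\begin{equation}\label{burgers}
u_t-\nu\Delta u+uDu=f^\infty\ \text{ in }\Omega\times(0,\infty),\qquad
\partial_nu=v_2\ \text{ on }\Gamma\times(0,\infty),\qquad u(0)=u_0 .
\end{equation}
Here $\Omega\subset\mathbb R^2$ is a bounded domain with smooth boundary $\Gamma$, $\nu>0$, $D=\partial_{x_1}+\partial_{x_2}$, and $f^\infty$ does not depend on time.

In one dimension, Krstic \cite{K} and Balogh and Krstic \cite{BK} stabilized constant steady states globally by cubic boundary feedback. Kundu and Pani analysed finite element approximations of such closed loops in one and two dimensions \cite{KP1,KP2}, and Singh and Kundu \cite{SK} added time discretization. Around nonconstant steady states, Riccati feedback gives local stabilization; see \cite{TBR} and, for interior control with error estimates, \cite{A}. The global problem was taken up by Kundu and Pani in \cite{KP}, which is the subject of this article. We know of no other proof of its error estimates.

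Let $U$ (written $u^\infty$ in \cite{KP}) be a steady state with $\partial_nU=0$, and let $c_0>0$. With the feedback of \cite{KP}, the difference $w=u-U$ satisfies $w(0)=w_0:=u_0-U$ and
\begin{gather}
w_t-\nu\Delta w+D\big(Uw+\tfrac12w^2\big)=0,\label{weq}\\
\partial_nw=v_2:=-\frac1\nu(kw+\kappa w^3),\qquad k=c_0+\nu+2|U|,\qquad \kappa=\frac2{9c_0}.\label{law}
\end{gather}
In the semidiscrete scheme, with state $w_h$ and control $v_{2h}$, a discrete steady state $U_h$ replaces $U$, so the gain becomes $k_h=c_0+\nu+2|U_h|$. The main theorem of \cite{KP} (Theorem 4.4 there) assumes the smallness condition (A1) and the regularity condition (A2) recalled below. For $0\le\alpha\le\nu/(4C_F)$, where $C_F$ is the Friedrichs constant, it asserts that
\begin{gather}
\norm{w-w_h}_{H^1(\Omega)}\le Ch\,\ex^{-\alpha t},\qquad
\norm{v_2-v_{2h}}_{L^2(\Gamma)}\le Ch^{3/2}\ex^{-\alpha t},\label{claim1}\\
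\norm{w-w_h}_{L^2(\Omega)}\le Ch^2\ex^{-\alpha t}.\label{claim2}
\end{gather}

Under (A1) and (A2), and for all $0\le\alpha<3\nu/(4C_F)$, we prove exponential decay of $w$ and $w_h$, both estimates in \eqref{claim1}, and
\begin{equation}\label{ours}
\norm{w-w_h}_{L^2(\Omega)}\le C(h^2+\delta_h)\ex^{-\alpha t},\qquad
\delta_h=\norm{k-k_h}_{H^{-3/2}(\Gamma)}\le Ch^{3/2}.
\end{equation}
This gives \eqref{claim2} whenever $\delta_h=O(h^2)$. That is the case if $U$ has no zero on $\Gamma$, or if the scheme uses $U$ itself, as do the computations in \cite[Section 5]{KP}. We do not prove \eqref{claim2} from (A1) and (A2) alone, because \emph{in that generality it is false} (Theorem \ref{counter}). Moreover, for every solution that has no zero on $\Gamma$ at some instant, the condition $\delta_h=O(h^2)$ is necessary for \eqref{claim2} (Theorem \ref{lower}).

The proof in \cite{KP} goes through five a priori lemmas for $w$, five more for $w_h$, and two long term-by-term error computations. We observe instead that the Lyapunov inequality behind \eqref{law} extends, with the same gains, to the difference of any two functions (Lemma \ref{mono}). Comparing $w$ with zero and with its time translates gives the decay estimates. Comparing $w_h$ with a projection of $w$ gives the $L^2$ error, with no a priori bound on $w_h$. One use of Duhamel's formula then gives \eqref{claim1}. We never estimate $w_{ht}$ or a discrete Laplacian of $w_h$, and never differentiate the error equation in time.

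The other tools are classical. The comparison argument follows the uniqueness proof for the planar Navier--Stokes equations \cite{LP}. Elliptic projections are described in \cite{T}, and their negative-norm boundary estimates, also used in \cite{KP2,KP}, go back to Douglas and Dupont \cite{DD}. For Duhamel's formula with the discrete semigroup, see \cite{JLTW,T}.

Section 2 fixes notation and the steady state, and Section 3 proves stabilization. Section 4 completes the proof of the main result, Theorem \ref{main}. Section 5, which that proof does not use, shows that $\delta_h$ is needed.

\section{Notations and the steady state solution}
We write $(\cdot,\cdot)$, $(\cdot,\cdot)_1$ and $\bd{\cdot,\cdot}$ for the inner products of $L^2(\Omega)$, $H^1(\Omega)$ and $L^2(\Gamma)$. The norms of $L^2(\Omega)$, $H^m(\Omega)$ and $L^2(\Gamma)$ are $\norm\cdot$, $\norm\cdot_m$ and $\norm\cdot_\Gamma$. Positive constants $c,C$ may depend on the data and on $\alpha$, but not on $h$ or $t$. Set
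\[
\tnorm y^2=\norm{\nabla y}^2+\norm y_\Gamma^2,\qquad
[y]=\norm y^{1/2}\norm y_1^{1/2},\qquad
|y|_*=\norm y+\sup_{\norm g_1\le1}\bd{y,g}.
\]
The function $\sigma=n_1+n_2$ satisfies $|\sigma|\le\sqrt2$ on $\Gamma$ and extends smoothly to $\overline\Omega$.

We use the following standard facts \cite{AF,G}. The Gagliardo--Nirenberg, trace and Friedrichs inequalities read
\begin{equation}\label{sob}
\norm y_{L^4(\Omega)}+\norm y_\Gamma\le C[y],\qquad
\norm y_{L^6(\Gamma)}\le C\norm y_1,\qquad \norm y^2\le C_F\tnorm y^2 .
\end{equation}
The spaces $H^2\subset W^{1,4}$ are algebras, $W^{1,4}$ is closed under taking absolute values, and multiplication by $p\in W^{1,4}$ has norm at most $C\norm p_{W^{1,4}}$ on $L^2$ and on $H^1$. Finally, weak solutions of the Neumann problem are regular:
\begin{equation}\label{reg}
(\phi,y)_1=(f,y)+\bd{g,y}\quad\forall y\in H^1
\qquad\Longrightarrow\qquad\norm\phi_2\le C(\norm f+\norm g_1).
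\end{equation}

\begin{lemma}
For $p\in W^{1,4}$ and $y,z,\phi\in H^1$,
\begin{align}
|(D(py),\phi)|+|\bd{py,\phi}|&\le C\norm p_{W^{1,4}}\min\big\{|y|_*\norm\phi_1,\ [y][\phi]\big\},\label{lin}\\
|(D(yz),\phi)|&\le C\norm y_1\norm z_1[\phi],\label{quad}\\
|y|_*&\le C\sup_{\norm\psi_2\le1}(y,\psi)_1.\label{dual}
\end{align}
\end{lemma}
\begin{proof}
The identity $(D(py),\phi)=-(py,D\phi)+\bd{y,\sigma p\phi}$ gives the first bound in \eqref{lin}. For the second, estimate the boundary terms by \eqref{sob}, and use the better of the two sides of the identity, noting that $\min\{\norm y_1\norm\phi,\norm y\norm\phi_1\}\le[y][\phi]$. H\"older's inequality with exponents $4,2,4$ gives \eqref{quad}, and \eqref{dual} is the dual form of \eqref{reg}.
\end{proof}

\subsection{The steady state problem}
In \cite{KP} the steady state lies in $H^1/\mathbb R$. Since $yDy$ changes when a constant is added to $y$, a representative has to be fixed, and we identify this quotient with the space $\dot H^1$ of functions of mean zero. As in \cite{KP}, let $N$ be the least constant such that, for $y\in\dot H^1$,
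\begin{equation}\label{N}
|(yDz,\phi)|\le
\begin{cases}
N\norm{\nabla y}\,\norm{\nabla z}\,\norm{\nabla\phi},& z,\phi\in\dot H^1,\\
N\norm{\nabla y}\,\tnorm z\,\tnorm\phi,& z,\phi\in H^1 .
\end{cases}
\end{equation}

\noindent\textbf{Assumption (A1).} $|(f^\infty,\phi)|\le\dfrac{3\nu^2}{16N}\norm{\nabla\phi}$ for all $\phi\in\dot H^1$.

\begin{lemma}\label{steady}
Under (A1), every closed subspace $X\subset\dot H^1$ contains exactly one $U_X$ with
\begin{equation}\label{st}
\norm{\nabla U_X}\le\frac\nu{4N},\qquad
\nu(\nabla U_X,\nabla\phi)+(U_XDU_X,\phi)=(f^\infty,\phi)\quad\forall\phi\in X .
\end{equation}
\end{lemma}
\begin{proof}
Define $T:X\to X$ by $\nu(\nabla Ty,\nabla\phi)=(f^\infty,\phi)-(yDy,\phi)$. By \eqref{N} and $\frac3{16}+\frac1{16}=\frac14$, it maps the ball $\norm{\nabla y}\le\nu/(4N)$ into itself. Its Lipschitz constant there is at most $\frac12$, so Banach's fixed point theorem applies.
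\end{proof}
From now on $U=U_{\dot H^1}$. This is the steady state of \cite[(2.3), (2.5)]{KP}. To pass from \eqref{burgers} to \eqref{weq}, one needs the equation in \eqref{st} for $\phi=1$ as well. Our estimates for \eqref{weq}--\eqref{law} hold with or without this extra condition.

\section{Stabilization results}
The weak form of \eqref{weq}--\eqref{law} is
\begin{equation}\label{weak}
(w_t,\phi)+a(w,\phi)=0\quad\forall\phi\in H^1,\qquad w(0)=w_0,
\end{equation}
where
\[
a(y,\phi)=\nu(\nabla y,\nabla\phi)+\big(D(Uy+\tfrac12y^2),\phi\big)+\bd{ky+\kappa y^3,\phi}.
\]
Functions of time are taken in $C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^1)$, with time derivative in $L^2_{\rm loc}((0,\infty);L^2)$.

\medskip
\noindent\textbf{Assumption (A2).} We have $U\in H^2$, $f^\infty\in L^2$ and $w_0\in H^3$. The boundary condition \eqref{law} and its time derivative hold at $t=0$. Problem \eqref{weak} has a unique solution, and
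\begin{equation}\label{A2}
\sup_{t\ge0}\big(\norm w_2^2+\norm{w_t}_1^2\big)+\int_0^\infty\norm{w_t}_2^2\,dt<\infty .
\end{equation}

In \cite{KP} the condition $w_0\in H^3$ enters through the constants. Sections 3 and 4 use only $U\in H^2$ and \eqref{A2}. We fix $0<\alpha<3\nu/(4C_F)$; the estimates for $\alpha=0$ follow at once.

The next lemma is the key to the paper. Its case $z=0$ corresponds to the Lyapunov computation of \cite{K,KP}.

\begin{lemma}\label{mono}
Assume (A1). For $y,z\in H^1$ and $\theta=y-z$,
\[
a(y,\theta)-a(z,\theta)\ge\tfrac34\nu\tnorm\theta^2-(z\theta,D\theta).
\]
\end{lemma}
\begin{proof}
The convective fluxes differ by $(U+z)\theta+\frac12\theta^2$. Put $m=z+\theta/3=(y+2z)/3$. After integration by parts, the left side equals
\[
\nu\tnorm\theta^2-\big((U+z)\theta,D\theta\big)
+\int_\Gamma\Big(2|U|+\sigma U+c_0+\sigma m+\kappa(y^2+yz+z^2)\Big)\theta^2\,d\Gamma .
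\]
The integrand is nonnegative. Indeed, $2|U|+\sigma U\ge0$, and $y^2+yz+z^2=\frac94m^2+\frac34y^2$ gives
\[
c_0+\kappa(y^2+yz+z^2)\ge c_0+\frac{m^2}{2c_0}\ge\sqrt2\,|m|\ge|\sigma m| .
\]
Finally, $|(U\theta,D\theta)|\le\frac14\nu\tnorm\theta^2$ by \eqref{N} and \eqref{st}.
\end{proof}

\begin{lemma}\label{comp}
Assume (A1). Let $y,z$ be functions of time such that $\theta=y-z$ satisfies
\[
(\theta_t,\theta)+a(y,\theta)-a(z,\theta)\le r(t)\norm\theta_1 .
\]
Then, with $C$ independent of $U$, $y$, $z$ and $r$,
\[
\sup_{t\ge0}\ex^{2\alpha t}\norm\theta^2+\int_0^\infty\ex^{2\alpha t}\norm\theta_1^2\,dt
\le C\exp\Big(C\int_0^\infty[z]^4dt\Big)\Big(\norm{\theta(0)}^2+\int_0^\infty\ex^{2\alpha t}r^2\,dt\Big).
\]
\end{lemma}
\begin{proof}
By the choice of $\alpha$, we have $\frac34\nu\tnorm\theta^2\ge\alpha\norm\theta^2+2c\norm\theta_1^2$ for some $c>0$. By \eqref{sob}, $|(z\theta,D\theta)|\le C[z]\norm\theta^{1/2}\norm\theta_1^{3/2}$. Lemma \ref{mono} and Young's inequality therefore give
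\[
\frac12\frac d{dt}\norm\theta^2+\alpha\norm\theta^2+c\norm\theta_1^2\le C[z]^4\norm\theta^2+Cr^2 .
\]
Multiply by $\ex^{2\alpha t}$ and apply Gr\"onwall's inequality.
\end{proof}

The choice $y=w$, $z=0$, $r=0$ gives global stabilization in $L^2$ under (A1) alone:
\begin{equation}\label{L2}
\sup_{t\ge0}\ex^{2\alpha t}\norm w^2+\int_0^\infty\ex^{2\alpha t}\norm w_1^2\,dt\le C\norm{w_0}^2 .
\end{equation}

\begin{lemma}\label{decay}
Under (A1) and (A2),
\[
\sup_{t\ge0}\ex^{2\alpha t}\big(\norm w_2^2+\norm{w_t}_1^2\big)+\int_0^\infty\ex^{2\alpha t}\big(\norm w_2^2+\norm{w_t}_2^2\big)\,dt\le C .
\]
\end{lemma}
\begin{proof}
For $0<\tau\le1$, let $\tilde w=w(\cdot+\tau)$ and $q=(\tilde w-w)/\tau$. All constants below are independent of $\tau$. We have $\norm{q(0)}_1\le C$ by \eqref{A2}, and $\int_0^\infty[w]^4dt\le C$ by \eqref{L2}. So Lemma \ref{comp}, applied to $\tilde w$ and $w$ with $r=0$, gives
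\begin{equation}\label{q1}
\int_0^\infty\ex^{2\alpha t}\norm q_1^2\,dt\le C .
\end{equation}
Next, $q$ solves the linear equation
\[
(q_t,\phi)+\nu(\nabla q,\nabla\phi)+\bd{\beta q,\phi}=-(D(pq),\phi),
\]
where $p=U+\frac12(\tilde w+w)$ and $\beta=k+\kappa(\tilde w^2+\tilde ww+w^2)\ge\nu$ are bounded in $W^{1,4}$. Hence $\norm q_2\le C(\norm{q_t}+\norm q_1)$ by \eqref{reg}, and $E=\nu\norm{\nabla q}^2+\bd{\beta q,q}$ is comparable to $\norm q_1^2$. Taking $\phi=q_t$, we find
\begin{equation}\label{q2}
E'+c\norm q_2^2\le C(1+\norm{\beta_t}_\Gamma)\norm q_1^2 .
\end{equation}
By \eqref{A2}, $\norm{\beta_t}_\Gamma\le C$. Multiply by $\ex^{2\alpha t}$, integrate, use \eqref{q1} and let $\tau\to0$. This proves both bounds on $w_t$. Since $\norm{w(t)}\to0$, it follows that $\norm{w(t)}_2\le\int_t^\infty\norm{w_t}_2\,ds\le C\ex^{-\alpha t}$. The same bound with a slightly larger $\alpha$ controls the remaining integral.
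\end{proof}

\section{Finite element method}
Take a regular sequence of triangulations of $\overline\Omega$ with mesh sizes $h\to0$. As in \cite{KP}, they cover $\overline\Omega$ exactly, so boundary triangles have a curved side. Let $V_h$ be the space of continuous piecewise linear functions, and let $R_h$ be the $H^1$-orthogonal projection onto $V_h$. In this section we use only that $V_h$ is finite dimensional, contains the constants, and has the usual approximation property $\norm{y-R_hy}_1\le Ch\norm y_2$. Since $(y-R_hy,\psi)_1=(y-R_hy,\psi-R_h\psi)_1$, inequality \eqref{dual} gives
\begin{equation}\label{ritz}
h^{-1}\norm{y-R_hy}_1+h^{-3/2}[y-R_hy]+h^{-2}|y-R_hy|_*\le C\norm y_2 .
\end{equation}

The discrete steady state is $U_h=U_X$ with $X=V_h\cap\dot H^1$. Let $k_h$ and $a_h$ be obtained from $k$ and $a$ by replacing $U$ with $U_h$. The scheme of \cite{KP} seeks $w_h(t)\in V_h$ with
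\begin{equation}\label{scheme}
(w_{ht},\chi)+a_h(w_h,\chi)=0\quad\forall\chi\in V_h,\qquad w_h(0)=R_h(u_0-U_h),
\end{equation}
and its control is $v_{2h}=-(k_hw_h+\kappa w_h^3)/\nu$.\footnote{In \cite[Theorem 4.4]{KP} the two controls are written $v_{0t}$ and $v_{0ht}$. The proof there shows that the subscript $t$ is not a derivative.} We also allow the variant $U_h:=U$, for which Lemma \ref{sterr} below is trivial.

Lemmas \ref{mono} and \ref{comp} use only that $U\in\dot H^1$ and $\norm{\nabla U}\le\nu/(4N)$, so they hold for $a_h$ as well. Thus the local solution of the ordinary differential equation \eqref{scheme} stays bounded, exists for all time, and satisfies \eqref{L2} with $w_h(0)$ in place of $w_0$.

\begin{lemma}\label{sterr}
Assume (A1) and $U\in H^2$. Then $\eps=U-U_h$ satisfies
\[
\norm{R_h\eps}_1\le Ch^2,\qquad h^{-1}\norm\eps_1+h^{-3/2}[\eps]+h^{-2}|\eps|_*\le C .
\]
\end{lemma}
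\begin{proof}
Write $\eps=\xi+\chi$ with $\xi=U-R_hU$ and $\chi=R_h\eps$. Since $R_h$ preserves means, $\chi\in X$. Subtracting the two steady equations gives
\[
\nu\norm{\nabla\chi}^2+\tfrac12\big(D((U+U_h)\chi),\chi\big)=\nu(\xi,\chi)-\big(D(U\xi-\tfrac12\eps\xi),\chi\big).
\]
The left side is at least $\frac12\nu\norm{\nabla\chi}^2$ by \eqref{N} and \eqref{st}. Hence \eqref{lin}, \eqref{quad} and \eqref{ritz} yield $\norm\chi_1\le C(h^2+h\norm\eps_1)$. Since $\norm\eps_1\le C$, we obtain first $\norm\eps_1\le Ch$ and then $\norm\chi_1\le Ch^2$. The rest follows from \eqref{ritz}.
\end{proof}

The error in the gain, $\gamma=k-k_h$, satisfies $|\gamma|\le2|\eps|$. Therefore
\begin{equation}\label{delta}
\delta_h:=\sup_{\norm\psi_2\le1}\bd{\gamma,\psi}\le C\norm\gamma_\Gamma\le Ch^{3/2}.
\end{equation}

\subsection{Error estimates}
Assume (A1) and (A2). We build the error in the gain into the projection. Define $\zeta(t)\in V_h$ by
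\[
\nu(\zeta,\chi)_1=\bd{\gamma w,\chi}\quad\forall\chi\in V_h,
\]
and set
\[
z=R_hw+\zeta,\qquad\eta=w-z,\qquad\theta=w_h-z,\qquad e=w-w_h=\eta-\theta .
\]
Then $\theta(0)=R_h\eps-\zeta(0)$, and
\begin{equation}\label{orth}
\nu(\nabla\eta,\nabla\chi)+\bd{\gamma w,\chi}=-\nu(\eta,\chi)\quad\forall\chi\in V_h .
\end{equation}

\begin{lemma}\label{proj}
We have
\[
\norm\zeta_1\le Ch^{3/2}\norm w_2,\qquad\norm\eta_1\le Ch\norm w_2,\qquad
|\zeta|_*+|\eta|_*\le C(h^2+\delta_h)\norm w_2 .
\]
The same bounds hold for $\zeta_t$ and $\eta_t$, with $w_t$ in place of $w$.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{delta} on taking $\chi=\zeta$. For $\psi\in H^2$,
\[
\nu(\zeta,\psi)_1=\nu(\zeta,R_h\psi)_1=\bd{\gamma,w\psi}+\bd{\gamma w,R_h\psi-\psi}
\le C(\delta_h+h^{5/2})\norm w_2\norm\psi_2 .
\]
Now use \eqref{dual} and \eqref{ritz}. The maps $w\mapsto\zeta$ and $w\mapsto\eta$ are linear and independent of $t$, which gives the last statement.
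\end{proof}

One expansion handles all the nonlinear terms. For $y,\phi\in H^1$,
\begin{equation}\label{expand}
a(w,\phi)-a_h(w-y,\phi)=\nu(\nabla y,\nabla\phi)+\bd{\gamma w,\phi}+\rho(y,\phi),
\end{equation}
where $\rho(y,\phi)=L(y,\phi)+(D(w\eps),\phi)-Q(y,\phi)$ and
\begin{align*}
L(y,\phi)&=\big(D((U+w)y),\phi\big)+\bd{(k+3\kappa w^2)y,\phi},\\
Q(y,\phi)&=\big(D(\eps y+\tfrac12y^2),\phi\big)+\bd{\gamma y+\kappa(3w-y)y^2,\phi}.
\end{align*}
The coefficients of $L$ are bounded in $W^{1,4}$, so \eqref{lin} applies to the first two terms of $\rho$. For $y$ in a bounded subset of $H^1$, \eqref{sob}, \eqref{quad} and Lemma \ref{sterr} give
\begin{equation}\label{Q}
|Q(y,\phi)|\le C(h+\norm y_1)\norm y_1[\phi].
\end{equation}
Subtract \eqref{weak} from \eqref{scheme}, and use \eqref{orth} together with \eqref{expand}, first for $y=\eta$ and then for $y=e$. We obtain two forms of the error equation: for $\chi\in V_h$,
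\begin{align}
(\theta_t,\chi)+a_h(w_h,\chi)-a_h(z,\chi)&=(\eta_t-\nu\eta,\chi)+\rho(\eta,\chi),\label{err1}\\
(\theta_t,\chi)+\nu(\nabla\theta,\nabla\chi)&=(\eta_t-\nu\eta,\chi)+\rho(e,\chi).\label{err2}
\end{align}

\begin{theorem}\label{th0}
Under (A1) and (A2),
\[
\sup_{t\ge0}\ex^{2\alpha t}\norm\theta^2+\int_0^\infty\ex^{2\alpha t}\norm\theta_1^2\,dt\le C(h^2+\delta_h)^2 .
\]
\end{theorem}
\begin{proof}
Take $\chi=\theta$ in \eqref{err1}. By the first bound in \eqref{lin}, by \eqref{Q}, and by Lemmas \ref{sterr} and \ref{proj}, the right side is at most $r\norm\theta_1$ with
\[
r=C(h^2+\delta_h)(\norm w_2+\norm{w_t}_2).
\]
The same lemmas give $\norm{\theta(0)}\le C(h^2+\delta_h)$ and $[z]\le C\norm w_2$. Apply Lemma \ref{comp} for $a_h$, and bound the integrals by Lemma \ref{decay}.
\end{proof}

To pass to $H^1$, we use the smoothing property of the discrete heat equation.

\begin{lemma}\label{smooth}
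Let $\lambda\ge1$, and let $\Theta\in H^1(0,T;V_h)$ satisfy, for almost every $t$,
\[
\big|(\Theta_t,\chi)+\nu(\Theta,\chi)_1+\lambda(\Theta,\chi)-(f,\chi)\big|\le M[\chi]\quad\forall\chi\in V_h .
\]
Then, for $t\le T$ and with $C$ depending only on $\nu$,
\[
\norm{\Theta(t)}_1\le\norm{\Theta(0)}_1+C\norm f_{L^2(0,T;L^2)}+C\lambda^{-1/4}M .
\]
\end{lemma}
\begin{proof}
Define the positive self-adjoint operator $A$ on $V_h$ by $(A\chi,\psi)=(\chi,\psi)_1$, so that $\norm\psi_1=\norm{A^{1/2}\psi}$. For $\psi\in V_h$ with $\norm\psi_1=1$, let $\chi(s)=A\,\ex^{-(t-s)(\nu A+\lambda)}\psi$. Expansion in eigenvectors of $A$ gives
\[
\int_0^t\norm{\chi}^2ds\le\frac1{2\nu},\qquad
\norm{\chi(s)}_j\le C(t-s)^{-(1+j)/2}\ex^{-\lambda(t-s)}\quad(j=0,1).
\]
Hence $\int_0^t[\chi]\,ds\le C\int_0^\infty s^{-3/4}\ex^{-\lambda s}ds\le C\lambda^{-1/4}$. By hypothesis, $\frac d{ds}(\Theta,\chi)\le(f,\chi)+M[\chi]$. Integrate over $(0,t)$, note that $(\Theta(t),\chi(t))=(\Theta(t),\psi)_1$ and $(\Theta(0),\chi(0))\le\norm{\Theta(0)}_1$, and take the supremum over $\psi$.
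\end{proof}

\begin{theorem}\label{th1}
Under (A1) and (A2), $\norm{\theta(t)}_1\le Ch^{3/2}\ex^{-\alpha t}$ for all $t\ge0$.
\end{theorem}
\begin{proof}
Let $\Theta=\ex^{\alpha t}\theta$ and $\mu(T)=\max_{[0,T]}\norm\Theta_1$. By Lemmas \ref{sterr} and \ref{proj}, $\mu(0)\le Ch^{3/2}$. Suppose that $\mu(T)\le1$. Split $e=(w-R_hw)-(\zeta+\theta)$ in $L(e,\chi)$, and use the second bound in \eqref{lin}, together with \eqref{ritz}, \eqref{Q} and the same two lemmas. On $[0,T]$ this gives
\[
|\rho(e,\chi)|\le C\big(h^{3/2}\norm w_2+\norm\theta_1\big)[\chi].
\]
By \eqref{err2} and Lemma \ref{decay}, Lemma \ref{smooth} applies with
\[
M=C\big(h^{3/2}+\mu(T)\big),\qquad f=\ex^{\alpha t}\big(\eta_t-\nu\eta+(\alpha+\nu+\lambda)\theta\big).
\]
Lemmas \ref{decay} and \ref{proj}, Theorem \ref{th0} and \eqref{delta} show that $\norm f_{L^2(0,T;L^2)}\le C\lambda h^{3/2}$. Thus
\[
\mu(T)\le C\lambda h^{3/2}+C\lambda^{-1/4}\mu(T),
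\]
with $C$ independent of $\lambda$ and $T$. Fix $\lambda$ so that $C\lambda^{-1/4}\le\frac12$. Then $\mu(T)\le1$ implies $\mu(T)\le C_1h^{3/2}$, with $C_1$ independent of $h$ and $T$. For small $h$, the continuous function $\mu$ starts below $1$ and can never reach $1$, so this bound holds for every $T$. For the finitely many remaining meshes, the claim follows from Theorem \ref{th0} and the equivalence of norms on $V_h$.
\end{proof}

\begin{theorem}\label{main}
Assume (A1) and (A2), and let $0\le\alpha<3\nu/(4C_F)$. For all $t\ge0$,
\begin{align*}
\norm w_2+\norm{w_h}_1&\le C\ex^{-\alpha t},&
\norm{w-w_h}&\le C(h^2+\delta_h)\ex^{-\alpha t},\\
\norm{w-w_h}_1&\le Ch\,\ex^{-\alpha t},&
\norm{v_2-v_{2h}}_\Gamma&\le Ch^{3/2}\ex^{-\alpha t}.
\end{align*}
Here $\delta_h\le Ch^{3/2}$ always, $\delta_h\le Ch^2$ if $U$ has no zero on $\Gamma$, and $\delta_h=0$ for the variant $U_h=U$.
\end{theorem}
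\begin{proof}
Since $e=(w-R_hw)-\zeta-\theta$, the bounds on $\norm e$ and $\norm e_1$ follow from \eqref{ritz}, Lemmas \ref{decay} and \ref{proj}, and Theorems \ref{th0} and \ref{th1}. The decay of $w_h=w-e$ follows, and so does
\[
\norm e_\Gamma\le C\big([w-R_hw]+\norm\zeta_1+\norm\theta_1\big)\le Ch^{3/2}\ex^{-\alpha t}.
\]
For the control, we have
\[
\nu(v_{2h}-v_2)=\gamma w+(k+3\kappa w^2)e-\gamma e-\kappa(3w-e)e^2 .
\]
In $L^2(\Gamma)$, the first two terms are $O(h^{3/2}\ex^{-\alpha t})$, and by \eqref{sob} the last two are $O(h^2\ex^{-\alpha t})$.

Finally, suppose that $U$ has no zero on $\Gamma$. Then $s=\operatorname{sgn}U$ is locally constant on $\Gamma$ and extends smoothly to $\overline\Omega$. We have $\gamma=2s\eps$ on $\Gamma$, except where $|\eps|\ge\min_\Gamma|U|$. Hence $|\gamma-2s\eps|\le C\eps^2$ on $\Gamma$, and $\delta_h\le C(|\eps|_*+\norm\eps_\Gamma^2)\le Ch^2$ by Lemma \ref{sterr}.
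\end{proof}

\section{Sharpness of the \texorpdfstring{$L^2$}{L2} estimate}
In the proof of \cite[Theorem 4.2]{KP}, the term containing $|U|-|U_h|$ is estimated through the $H^{-1/2}(\Gamma)$ norm of $U-U_h$. That norm is small because $U-U_h$ oscillates, and taking absolute values can destroy the cancellation. We show that this affects the result and not only its proof.

\begin{theorem}\label{lower}
Assume (A1) and (A2), and suppose that $w(\cdot,t_0)$ has no zero on $\Gamma$ for some $t_0\ge0$. Then
\[
\delta_h\le C\Big(h^2+\sup_{t\ge0}\norm{w-w_h}\Big).
\]
For such a solution, \eqref{claim2} therefore holds if and only if $\delta_h=O(h^2)$.
\end{theorem}
\begin{proof}
Let $\ell(\phi)=a(w,\phi)-a_h(w_h,\phi)$, so that $\ell(\chi)=-(e_t,\chi)$ on $V_h$. By \eqref{expand} and Theorem \ref{main}, $|\ell(\phi)|\le Ch\norm\phi_1$, and hence $|\ell(\phi-R_h\phi)|\le Ch^2\norm\phi_2$. Put $b=k+3\kappa w^2+\sigma(U+w)$. If $\phi\in H^2$ and $\nu\partial_n\phi+b\phi=0$ on $\Gamma$, Green's formula gives
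\[
\nu(\nabla e,\nabla\phi)+L(e,\phi)=-\big(e,\nu\Delta\phi+(U+w)D\phi\big).
\]
The other two terms of $\rho(e,\phi)$ are $O(h^2)\norm\phi_1$. Therefore
\begin{equation}\label{low}
\big|\bd{\gamma w,\phi}+(e_t,R_h\phi)\big|\le C(h^2+\norm e)\norm\phi_2 .
\end{equation}
Choose a bounded open interval $I\subset(0,\infty)$ with $|w|\ge c$ on $\Gamma\times I$, and $\omega\in C_c^\infty(I)$ with integral $1$. The trace map $\phi\mapsto(\phi,\partial_n\phi)$ from $H^2$ to $H^{3/2}(\Gamma)\times H^{1/2}(\Gamma)$ has a bounded linear right inverse \cite[Section 1.5]{G}. Given $\psi\in H^2$, use it to define $\phi(t)$ with $\phi=\omega\psi/w$ and $\nu\partial_n\phi=-b\phi$ on $\Gamma$. Then $\phi$ has compact support in $I$, and $\norm\phi_{H^1(I;H^2)}\le C\norm\psi_2$ because $w\in H^1(I;H^2)$. Integrating \eqref{low} over $I$ and moving the time derivative onto $R_h\phi$, we get $|\bd{\gamma,\psi}|\le C(h^2+\sup_t\norm e)\norm\psi_2$.
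\end{proof}

\begin{theorem}\label{counter}
Let $\Omega$ be the unit disc, and let $\nu,c_0>0$. There are quasi-uniform triangulations, and data satisfying (A1) and (A2), such that for the scheme \eqref{scheme} with the discrete steady state, $\sup_t\norm{w-w_h}$ is not $O(h^s)$ for any $s>3/2$. Moreover, $U$ and $U_h$ satisfy their steady equations for constant test functions too.
\end{theorem}
\begin{proof}
Take quasi-uniform triangulations that are invariant under $x\mapsto-x$ and have $J\equiv2\pmod4$ boundary vertices. For example, for odd $m$, place vertices at the origin and at $6j$ equally spaced points on the circle of radius $j/m$, $1\le j\le m$. Let $\Omega_h$ be the inscribed polygon, and let $Z$ be the space of odd functions in $H_0^2(\Omega)$.

\emph{Step 1: the norm of $R_h:Z\to L^1(\Gamma)$ is at least $ch^{3/2}$ for small $h$.}
Let $\psi_h\in V_h$ vanish at the interior vertices and take the values $\pm1$ alternately at the boundary vertices. It is odd, since $J/2$ is odd. It has mean zero on each side of $\Omega_h$, and $\norm{\psi_h}_{L^1(\Gamma)}\ge c$.

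We match its edge means, as in the interpolation of Crouzeix and Raviart \cite{CR}. At the midpoint of each interior edge that meets $\Gamma$, place a multiple of a fixed smooth radial bump, scaled to radius $ch$, with the same integral over that edge as $\psi_h$. For small $c$, the supports are disjoint, lie in $\Omega_h$ and meet no other edge. The sum $\Psi_h$ of these $O(h^{-1})$ uniformly bounded bumps lies in $Z$, and
\[
\norm{\Psi_h}_2\le Ch^{-3/2},\qquad\norm{\Psi_h-\psi_h}\le Ch^{1/2},\qquad\norm{\nabla\psi_h}\le Ch^{-1/2}.
\]
On each straight triangle, $\Psi_h-\psi_h$ has mean zero on all three sides, so its gradient has mean zero. Each circular segment of $\Omega\setminus\Omega_h$ takes up a fraction $O(h)$ of its element. Hence, for $\chi\in V_h$,
\[
|(\nabla(\Psi_h-\psi_h),\nabla\chi)|=\Big|\int_{\Omega\setminus\Omega_h}\nabla\psi_h\cdot\nabla\chi\,dx\Big|
\le Ch\norm{\nabla\psi_h}\norm{\nabla\chi}\le Ch^{1/2}\norm{\nabla\chi}.
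\]
Thus $\norm{R_h\Psi_h-\psi_h}_1\le Ch^{1/2}$, and so $\norm{R_h\Psi_h}_{L^1(\Gamma)}\ge c$ for small $h$.

\emph{Step 2: the steady state.}
By Step 1 and the uniform boundedness principle, there is $U\in Z$ for which $h^{-3/2}|\log h|\,\norm{R_hU}_{L^1(\Gamma)}$ is unbounded. Put $f^\infty=-\nu\Delta U+UDU\in L^2$, having first multiplied $U$ by a constant so small that (A1) and $\norm{\nabla U}\le\nu/(4N)$ hold. Then $U$ is the steady state of Lemma \ref{steady}, and it satisfies its equation for all test functions. As $f^\infty$ is odd, $-U_h(-x)$ also solves the discrete problem \eqref{st}, so $U_h$ is odd by uniqueness. Then $U_hDU_h$ is odd, and the discrete equation also holds for $\phi=1$.

On $\Gamma$ we have $\gamma=-2|U_h|$. A constant $\psi$ in \eqref{delta} and Lemma \ref{sterr} give
\[
\delta_h\ge c\norm{U_h}_{L^1(\Gamma)}\ge c\norm{R_hU}_{L^1(\Gamma)}-Ch^2 .
\]
So $\delta_h$ is not $O(h^s)$ for any $s>3/2$. By Theorem \ref{lower}, it remains to find a solution that satisfies (A2) and is initially positive on $\Gamma$.

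\emph{Step 3: the solution.}
We use two more forms of \eqref{reg}, both in \cite[Chapter 2]{G}:
\[
\norm\phi_{W^{2,3/2}}\le C(\norm f_{L^{3/2}}+\norm g_{W^{1,3/2}}),\qquad\norm\phi_3\le C(\norm f_1+\norm g_2).
\]
The function $w^0=1+\frac1{2\nu}(c_0+\nu+\kappa)(1-|x|^2)$ satisfies \eqref{law}, so $|a(w^0,\phi)|\le C\norm\phi$. Take increasing finite dimensional subspaces of $H^1$ that contain $w^0$ and have dense union, and let $w^{(j)}$ be the Galerkin solutions of \eqref{weak} starting from $w^0$. Then $\norm{w^{(j)}_t(0)}\le C$. Apply Lemma \ref{comp} with $z=0$, and then to time translates. It bounds $\ex^{\alpha t}w^{(j)}$ and $\ex^{\alpha t}w^{(j)}_t$ in $L^\infty(L^2)\cap L^2(H^1)$. A subsequence converges weakly in $H^1(0,\infty;H^1)$, hence weakly in $H^1$ at each time. By compact embedding, $a(\cdot,\phi)$ is weakly sequentially continuous on $H^1$, so the limit $w$ solves \eqref{weak}.

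Now $w_t$ is bounded in $L^2$ and $w$ in $H^1$. Hence $D(Uw+\frac12w^2)$ is bounded in $L^{3/2}$, and $kw+\kappa w^3$ in $W^{1,3/2}$. So $w$ is bounded in $W^{2,3/2}\subset W^{1,4}$, and then in $H^2$ by \eqref{reg}. In particular, $w$ is continuous in $(x,t)$, and positive on $\Gamma\times[0,t_0]$ for some $t_0>0$.

Choose $t_1\in(0,t_0)$ at which $w$ is differentiable in $H^1$. In the notation of Lemma \ref{decay}, $\norm{q(t_1)}_1$ and $\int_0^\infty(\norm q_1^2+\norm{\beta_t}_\Gamma)\,dt$ are bounded uniformly in $\tau$. Gr\"onwall's inequality in \eqref{q2} then gives \eqref{A2} on $(t_1,\infty)$. Finally, choose $t_2\in(t_1,t_0)$ at which \eqref{weak} holds and $w$ is differentiable in $H^2$. Both \eqref{law} and its time derivative hold at $t_2$. Also $w(t_2)\in H^3$, since $\Delta w(t_2)\in H^1$ and $\nu\partial_nw=-(c_0+\nu)w-\kappa w^3$ is the trace of an $H^2$ function. The solution $w(t_2+\cdot)$, which is unique by Lemma \ref{comp}, has all the required properties.
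\end{proof}

\end{document}
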